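# A short proof of the limit law of the SSE for multilayer perceptrons with ReLU hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rynkiewicz stated that, for a compact and convex family of deep ReLU networks, the reduction of the sum of square errors (SSE) obtained by fitting the network converges in law to the squared positive part of the supremum of a Gaussian process. We give an elementary proof. A volume count shows that a convex family of networks with $D$ weights lies in an affine space of dimension at most $D$, and the ordinary central limit theorem does the rest. No reparameterization of the weights, entropy bound or Donsker theorem is needed, and two of the original assumptions can be removed. We also show that one of these two can never be satisfied, that the formula for the index set needs a constraint on its coefficients once this assumption is relaxed, and that the limit law fails without convexity.

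*Keywords:* regression models, loss of identifiability, deep neural networks, ReLU functions, convexity

## 1. Introduction

Many weight vectors of a multilayer perceptron (MLP) compute the same function, so the usual theory of least squares does not apply to the weights. The SSE, however, depends only on the function computed. This paper therefore works directly with the set of functions.

Let $(X_t,Y_t)_{1\le t\le n}$ be independent copies of $(X,Y)\in\mathbb R^h\times\mathbb R$. As in [8], we assume throughout that

$$Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2<\infty, \tag{1}$$

where $f_0$ belongs to the family $\mathcal F$ of functions being fitted. Overfitting is measured by

$$\Delta_n=\sup_{f\in\mathcal F}\left(\sum_{t=1}^n\big(Y_t-f_0(X_t)\big)^2-\sum_{t=1}^n\big(Y_t-f(X_t)\big)^2\right).$$

The least squares estimator attains this supremum whenever it exists.

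*Known results on the limit of $\Delta_n$*

For a regular, identifiable MLP with $D$ weights, the limit is $\sigma^2\chi^2(D)$ (White [11]). With redundant units and unbounded weights the statistic can diverge (Fukumizu [2]). Rynkiewicz [7] obtained a Gaussian process limit for regression models whose normalized differences $(f-f_0)/\|f-f_0\|_2$ form a Donsker class. Theorem 3.2 of Rynkiewicz [8], which is our subject, states this limit for deep ReLU networks.

The argument in [8] is the only earlier one we know. It reparameterizes the network through its linear regions, uses a VC-dimension bound to control bracketing numbers, and deduces the Donsker property. It then applies the theorem of [7], which itself rests on stochastic equicontinuity and on the theory of M-estimators.

We replace this chain by two short steps, both proved in full. Each uses a known idea. The first is the approximation of a finite-dimensional model by a cone, due to Chernoff [1] and developed by Self and Liang [9] and Geyer [3]. The second is that a convex set of networks has finite dimension. Petersen, Raslan and Voigtlaender [6, Proposition C.4 and Corollary C.5] used this to prove that the set of all networks of a given architecture is not convex. Our contribution is to observe that these two ideas suffice, because [8] assumes convexity.

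Section 2 proves the limit law in finite dimension, and Section 3 applies it to MLPs. Section 4, which the proof of the limit law does not use, compares the result with the exact wording of [8] and shows that convexity cannot be dropped.

## 2. Asymptotic behavior of the SSE in finite dimension

We use the following notation.

- $|x|$ is the Euclidean norm, and $a_+=\max\{a,0\}$.
- $\|g\|_2^2=E\,g(X)^2$, and $\Omega(g)=g/\|g\|_2$.
- $\mathcal S=\{\Omega(f-f_0): f\in\mathcal F,\ f\ne f_0\}$ is the set of generalized derivative functions.
- $\mathcal D$ is the limit set of derivatives of [7, 8]. It consists of the $L^2$ limits of sequences $\Omega(f_j-f_0)$ with $f_j\in\mathcal F\setminus\{f_0\}$ and $\|f_j-f_0\|_2\to0$.

A supremum over an empty set is taken to be $0$. Consider two assumptions.

**A-1** The linear span $V$ of $\mathcal F-f_0$ has finite dimension $k$, and $0<\|g\|_2<\infty$ for every nonzero $g\in V$.

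**A-2** If $f\in\mathcal F$ and $0\le s\le1$, then $f_0+s(f-f_0)\in\mathcal F$.

**Theorem 2.1.** *Under **A-1** and **A-2**, $\mathcal D$ is the closure of $\mathcal S$. There is a centered Gaussian process $\{W(d),d\in\mathcal D\}$, with continuous sample paths and covariance $E\,W(d_1)W(d_2)=E\,d_1(X)d_2(X)$, such that*

$$\Delta_n\longrightarrow\sigma^2\sup_{d\in\mathcal D}\big(\max\{W(d),0\}\big)^2\quad\text{in distribution.} \tag{2}$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. By **A-2**, any $f\neq f_0$ can be moved within $\mathcal F$ arbitrarily close to $f_0$ without changing $\Omega(f-f_0)$. Hence $\mathcal D=\overline{\mathcal S}\subset V$.

Take an orthonormal basis $e=(e_1,\dots,e_k)^T$ of $V$, and identify the function $u^Te$ with the vector $u\in\mathbb R^k$. Let $\xi\sim\mathcal N(0,I_k)$ and put $W(d)=d^T\xi$. This process is continuous and has the required covariance.

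Write $\varepsilon_t=Y_t-f_0(X_t)$ and

$$Z_n=\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_te(X_t),\qquad G_n=\frac1n\sum_{t=1}^ne(X_t)e(X_t)^T .$$

Expanding the squares with $u=\sqrt n\,(f-f_0)$ gives the identity

$$\Delta_n=\sup_{u\in\sqrt n(\mathcal F-f_0)}\big(2u^TZ_n-u^TG_nu\big). \tag{3}$$

The right side is a lower semicontinuous, hence measurable, function of $(Z_n,G_n)$.

By (1), the vector $\varepsilon e(X)$ has mean $0$ and covariance $\sigma^2I_k$. The central limit theorem and the law of large numbers give $(Z_n,G_n)\to(Z,I_k)$ in distribution, where $Z$ has the law of $\sigma\xi$. Random vectors that converge in distribution have copies that converge almost surely (Skorokhod's representation, [10, Theorem 2.19]). It therefore suffices to show that, whenever $(Z_n,G_n)\to(Z,I_k)$ as a deterministic sequence, the right side of (3) tends to

$$\Psi(Z),\qquad\text{where }\Psi(z)=\sup_{d\in\mathcal S}(d^Tz)_+^2=\sup_{d\in\mathcal D}(d^Tz)_+^2 .$$

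*Upper bound.* The least eigenvalue $\lambda_n$ of $G_n$ tends to $1$. Every $u$ in (3) equals $rd$ with $r\ge0$ and $d\in\mathcal S$. So, once $\lambda_n>0$,

$$2u^TZ_n-u^TG_nu\le 2r\,(d^TZ_n)_+-\lambda_nr^2\le\Psi(Z_n)/\lambda_n .$$

The last term tends to $\Psi(Z)$, since $\sqrt\Psi$ is 1-Lipschitz.

*Lower bound.* Fix $d\in\mathcal S$ and let $u=(d^TZ)_+\,d$. By **A-2**, $u\in\sqrt n(\mathcal F-f_0)$ for all large $n$. Thus

$$\liminf_n\Delta_n\ge2u^TZ-|u|^2=(d^TZ)_+^2 .$$

Taking the supremum over $d$ completes the proof. ∎

## 3. Application to MLP models

Fix $L\ge1$ hidden layers of widths $h_1,\dots,h_L$, and let $\phi(z)=z_+$ act on each coordinate. The network computes

$$x_0=x,\qquad x_l=\phi(\mathbf W_lx_{l-1}+\mathbf b_l)\quad(1\le l\le L),\qquad f_\theta(x)=\mathbf W_{out}^Tx_L+b_{out}.$$

The vector $\theta\in\mathbb R^D$ lists all weights and biases. For $\Theta\subset\mathbb R^D$, put $\mathcal F=\{f_\theta:\theta\in\Theta\}$ and $\Theta_0=\{\theta\in\Theta:f_\theta=f_0\}$. The assumptions of [8] are as follows, with the first split into its three parts.

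**H-1** (a) $\mathcal F$ is convex. (b) $\Theta$ is compact. (c) $\Theta_0$ lies in the interior of $\Theta$.

**H-2** $X$ has a strictly positive Lebesgue density on $\mathbb R^h$, and $E|X|^2<\infty$.

We use only **H-1**(a) and **H-2**. The following lemma is proved in the appendix by comparing volumes.

**Lemma 3.1.** *If $\mathcal F$ is convex, the span $V$ of $\mathcal F-f_0$ has dimension at most $D$.*

The next statement, also proved in the appendix, serves only to write $\mathcal D$ explicitly. The *regions* of a finite hyperplane arrangement are the closures of the connected components of its complement.

**Proposition 1.** *If $\mathcal F$ is convex, there is a single finite hyperplane arrangement, with regions $\mathcal P^0_1,\dots,\mathcal P^0_q$, such that every $f\in\mathcal F$ is affine on every $\mathcal P_i^0$.*

For $g\in V$, write $g(x)=\zeta_i^Tx+\alpha_i$ on $\mathcal P_i^0$, and put $A(g)=(\zeta_i,\alpha_i)_{1\le i\le q}$. Define the closed convex cone

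$$K=\overline{\{rA(f_\theta-f_0): r\ge0,\ \theta\in\Theta\}}\subset(\mathbb R^{h+1})^q .$$

**Theorem 3.2.** *Assume **H-1**(a) and **H-2**. There is a centered Gaussian process $\{W(d),d\in\mathcal D\}$, with continuous sample paths and covariance $E\,d_1(X)d_2(X)$, such that*

$$\Delta_n\longrightarrow\sigma^2\sup_{d\in\mathcal D}\big(\max\{W(d),0\}\big)^2\quad\text{in distribution.}$$

*As a subset of $L^2$, the index set is*

$$\mathcal D=\left\{\Omega\Big(\sum_{i=1}^q\mathbb I_{\mathcal P_i^0}(X)\,(\zeta_i^TX+\alpha_i)\Big):\ (\zeta_i,\alpha_i)_{1\le i\le q}\in K\setminus\{0\}\right\}. \tag{4}$$

*Proof.* Convexity gives **A-2**. Every $g\in V$ is Lipschitz in $x$, so $\|g\|_2<\infty$. If $g\ne0$, then $g$ is nonzero on an open set, which has positive probability, so $\|g\|_2>0$. With Lemma 3.1 this gives **A-1**, and Theorem 2.1 applies.

Let $T\subset V$ be the closure of $\{r(f-f_0):r\ge0,\ f\in\mathcal F\}$. Since $\mathcal S\subset T$ and $\Omega$ is continuous away from $0$, we have $\mathcal D=\overline{\mathcal S}=\Omega(T\setminus\{0\})$. The map $A$ is linear and injective on a finite-dimensional space, so $A(T)=K$. Distinct regions meet only in null sets, and (4) follows. ∎

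The proof also shows that the limit is at most $\sigma^2|\xi|^2$, which has the law $\sigma^2\chi^2(k)$ with $k=\dim V\le D$. Equality holds when $f_0$ is in the relative interior of $\mathcal F$, because $\mathcal D$ is then the whole unit sphere of $V$.

The assumptions of Theorem 3.2 hold in models of any depth with loss of identifiability. For instance, take $L\ge2$, fix the first layer, and set $\mathbf b_2,\dots,\mathbf b_L$ to zero. Let the entries of $\mathbf W_2,\dots,\mathbf W_L,\mathbf W_{out}$ range over $[0,1]$, and $b_{out}$ over $[-1,1]$. The later ReLUs then act as the identity. Hence $\mathcal F$ is the convex set of functions $c_0+\sum_jc_jx_{1,j}$ with $|c_0|\le1$ and $0\le c_j\le h_2\cdots h_L$, where the $x_{1,j}$ are the outputs of the first layer.

## 4. An investigation of the assumptions

Theorem 3.2 gives the process and the limit law of [8], for the same limit set of derivatives, under fewer assumptions. One difference remains. In [8], $\mathcal D$ is written as a union of sets of the form

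$$\left\{\Omega\Big(\sum_{i\le t_1}\mathbb I_{\mathcal P_i^0}(X)(\zeta_i^TX+\alpha_i)+\sum_{t_1<i\le q}\mathbb I_{\mathcal P_{\mu(i)}}(X)(\zeta_i^TX+\alpha_i)\Big):\ \zeta_i\in\mathbb R^h,\ \alpha_i\in\mathbb R\right\}, \tag{5}$$

with fixed regions $\mathcal P_i^0$ and variable regions $\mathcal P_{\mu(i)}$. Formula (4) shows that every element of $\mathcal D$ has this form, already with $t_1=q$, and identifies the coefficients that occur. Read as an equality, (5) claims in addition that *all* coefficients occur. We show that this further claim is vacuously true under **H-1** as printed, and false once **H-1**(c) is relaxed.

*The interior assumption*

**Proposition 2.** *No ReLU model with $f_0\in\mathcal F$ satisfies both **H-1**(b) and **H-1**(c).*

*Proof.* We use the well-known rescaling invariance of ReLU units (see for example [5]). Take $\theta^0\in\Theta_0$ and a unit of the last hidden layer, with incoming weights $w$, bias $b$ and output weight $a$. For $s\ge1$, replace $(w,b,a)$ by $(w/s,b/s,sa)$ if $a\ne0$, and by $(w,b+s-1,0)$ if $a=0$. This defines a continuous unbounded path from $\theta^0$ along which the network computes $f_0$. If $\Theta$ is compact, the path meets its boundary, and the meeting point belongs to $\Theta_0$. ∎

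So every clause of the printed theorem holds, including (5), but for an empty reason. This is why we proved Theorem 3.2 without (b) and (c).

*The constraint on the coefficients*

The natural repair of (c), which is the assumption made in [7], asks only that *some* point of $\Theta_0$ be interior. Under this repair, (5) gives the wrong limit.

Take $L=2$, $f_0=0$ and $\sigma>0$. Let the entries of $\mathbf W_2$ and $\mathbf b_2$ range over $[-2,-1]$, and all other parameters over $[-1,1]$. Then $x_2=0$ for every input, so $\mathcal F$ is the convex set of constants in $[-1,1]$. The box $\Theta$ is compact and its center realizes $f_0$. Here $\mathcal D=\{-1,1\}$, and the limit of $\Delta_n$ is $\sigma^2\chi^2(1)$.

In contrast, any nonempty set (5) contains the unit sphere of the $(h+1)$-dimensional space $\{\mathbb I_{\mathcal P}(X)(\zeta^TX+\alpha)\}$ for some region $\mathcal P$. The limit it predicts is stochastically at least $\sigma^2\chi^2(h+1)$.

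The same example, with every parameter but $b_{out}$ frozen, rules out (5) when (c) is read as referring to the relative interior. So the cone $K$ cannot be omitted from (4).

*The convexity assumption*

Convexity is restrictive, and one may ask whether a longer proof could avoid it. It could not. The argument below follows the idea of Hartigan [4] and Fukumizu [2] of exhibiting many uncorrelated directions. Call a unit *idle* if its bias and all its incoming and outgoing weights vanish.

**Proposition 3.** *Assume **H-2** and $\sigma>0$, and let $\Theta=[-R,R]^D$ with $R\ge2$. Suppose that some $\theta^0\in\Theta_0$ has three idle units in the first hidden layer and one in each later hidden layer. Then $\Delta_n\to\infty$ in probability.*

*Proof.* Let $z$ be the first coordinate of $x$. For $j\ge1$, put $a_j=2^{-j-1}$ and

$$g_j(x)=\phi(z-2a_j)-2\phi(z-3a_j)+\phi(z-4a_j).$$

This function is positive when $2^{-j}<z<2^{1-j}$ and zero otherwise. Hence the $\Omega(g_j)$ are orthonormal.

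The three idle units of the first layer can compute the three ReLU terms of $g_j$. Since $g_j\ge0$, the later idle units can carry it unchanged to the output. So $\mathcal F$ contains

$$\mathcal F_m=\{f_0+cg_j:\ |c|\le1,\ 1\le j\le m\}.$$

This family satisfies **A-1** and **A-2**. By Theorem 2.1, its statistic converges in distribution to $\sigma^2\max_{j\le m}\xi_j^2$, with $\xi_j$ independent standard normal variables. That statistic is at most $\Delta_n$, so for every $M>0$,

$$\limsup_nP(\Delta_n\le M)\le P(\sigma^2\xi_1^2\le M)^m .$$

Let $m\to\infty$. ∎

The proposition applies, for example, to $f_0=0$ whenever $h_1\ge3$. In these models $\mathcal S$ contains an infinite orthonormal sequence, so its bracketing numbers are infinite at small scales. The polynomial bound in Proposition 1 of [8] therefore also fails without convexity.

## 5. Conclusion

For a convex family of ReLU networks, least squares is a constrained linear regression in at most $D$ dimensions. The limit law of [8] follows from this fact and the multivariate central limit theorem. The index set is the set of unit vectors of a finite-dimensional convex cone, and the asymptotic overfitting is stochastically no larger than that of a regular model with $D$ parameters.

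When all weights vary freely in a large box and a few units are idle, the overfitting is unbounded in probability. A limit theorem for such models would need a centering or a scaling that grows with $n$.

## Appendix

## 6. Proof of Lemma 3.1

Let $g_1,\dots,g_k\in\mathcal F-f_0$ be linearly independent. Then the vectors $(g_1(x),\dots,g_k(x))$, $x\in\mathbb R^h$, span $\mathbb R^k$. So there are inputs $p_1,\dots,p_k$ for which the matrix $(g_i(p_j))$ is invertible. Define

$$F:\mathbb R^D\to\mathbb R^k,\qquad F(\theta)=\big(f_\theta(p_j)-f_0(p_j)\big)_{1\le j\le k}.$$

By convexity, $F(\Theta)$ contains the simplex whose vertices are $0$ and the rows of that matrix. This simplex has positive volume.

The map $F$ is built from constants and the coordinates of $\theta$ by finitely many sums, products and applications of $\phi$. It is therefore Lipschitz on each unit cube $Q\subset\mathbb R^D$. Cut $Q$ into $N^D$ cubes of side $1/N$. Each has an image of diameter $O(1/N)$, so $F(Q)$ has volume $O(N^{D-k})$.

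If $k>D$, letting $N\to\infty$ shows that $F(Q)$ is a null set. Then $F(\mathbb R^D)$ is a countable union of null sets and cannot contain the simplex. Hence $k\le D$. ∎

## 7. Proof of Proposition 1

Consider the functions that are affine on each region of some finite hyperplane arrangement. This class contains the affine functions. It is closed under linear combinations, by taking the union of the arrangements. It is closed under $g\mapsto\phi(g)$, by adding the zero hyperplanes of the finitely many nonconstant affine pieces of $g$. So it contains every network.

By Lemma 3.1, the span of $\mathcal F$ is spanned by finitely many networks. The union of their arrangements has the required property. ∎
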